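# Expected Error Analysis without the Independence Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scheffer and Joachims showed that the expected error of an empirical error minimizer can be computed from the sample size and the histogram of true error rates in the model, provided that the empirical errors of all hypotheses are independent. We remove this assumption. The histogram then no longer determines the expected error, and the strongest guarantee it can support is the worst case over all problems that share it. We give a formula for this worst-case expected excess error, which can be approximated in polynomial time. If the best error rate lies in $(0,1/2]$, the formula is correct up to absolute constant factors and an additive term that is exponentially small in the sample size. If the error rates are also bounded away from 0 and 1, the additive term can be dropped. For every histogram and every sample size, we further determine the worst-case probability that some minimizer exceeds a given error, up to a factor of $1-1/e$. The known shell bounds can overestimate both quantities by an exponential factor.

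## 1 Introduction

A classification learner receives a *sample* of labeled instances and a *model*, which is a set of candidate hypotheses. It returns a hypothesis that makes as few mistakes on the sample as possible. The true error rate of this hypothesis depends on how many poor hypotheses compete with the good ones, and on how poor they are. This information is recorded in the *histogram* of the model, which counts the hypotheses at each true error rate. To compare models, one would like to know what the histogram says about the outcome of learning.

The main theorem of Scheffer and Joachims (1999, Theorem 1) expresses the expected error of the learner in terms of the histogram and the sample size. It assumes that the empirical errors of the hypotheses are mutually independent. Since all hypotheses are evaluated on one sample, this rarely holds, and the prediction can then be far too optimistic.

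Later work has followed three routes, which we review in Section 6.1. *Annealed approximations* keep an explicit prediction but are heuristic. *Pairwise shell bounds* (Haussler et al., 1996) add up the chances that individual hypotheses beat the best one. *Separate shell bounds* (Langford & McAllester, 2004) control the deviations at each error level on their own. Both kinds of bounds hold under arbitrary dependence, and both come with tightness results in a limit of large models and large samples. Neither determines the worst-case expected error for a given histogram and sample size.

**Scope of this paper.** In Section 3 we determine this quantity up to constant factors. The analysis has three properties. (a) It makes no assumption about the dependence between hypotheses. (b) The upper and lower bounds refer to the same histogram and the same sample size, and the constants do not depend on the size of the model. (c) It identifies a nearly worst dependence structure, in which the hypotheses are independent *given the mistakes of the best hypothesis*.

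In Section 4 we compare the result with the earlier ones on examples. In Section 5 we show that it cannot be obtained by integrating a tail bound, even the optimal one. Section 6 discusses related work and limitations. The proofs are in the appendices.

## 2 Preliminaries

**Problems and histograms.** A *problem* consists of a distribution $D$ on labeled instances and a finite model $H=\{h_0,\dots,h_N\}$. Let $p_j$ be the true error rate of $h_j$ under the zero-one loss. We choose $h_0$ to have the least error rate $p=p_0$, and we exclude the trivial case $p=1$. The *gap* of $h_j$ is $\Delta_j=p_j-p$. The *histogram* is the multiset of the $p_j$. We put $\gamma=\min\{p,\,1-\max_jp_j\}$.

Every joint law of the losses arises from some problem: take the instance space $\{0,1\}^{N+1}$, the constant label 0, and $h_j(x)=x_j$. We therefore specify problems by such laws.

**Sample and ERM hypotheses.** The sample consists of $m\ge1$ independent examples drawn from $D$. Let $K_j$ be the number of mistakes of $h_j$ on the sample, and let $K=K_0$. An *ERM hypothesis* is one that minimizes $K_j$. The learner of Scheffer and Joachims returns a uniformly random ERM hypothesis $h_L$.

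**Worst-case expected error.** Fix a histogram. Let $R_m$ be the supremum of the expected gap of $h_L$ over all problems with this histogram. Thus $p+R_m$ is the smallest valid bound on the expected error of $h_L$ that uses only the histogram and $m$. Define $\underline R_m$ and $\overline R_m$ in the same way, using the smallest and the largest gap among the ERM hypotheses. Then $\underline R_m\le R_m\le\overline R_m$, and the same holds for any other way of breaking ties.

**Notation.** $\mathrm{Bin}(n,q)$ denotes a binomial variable, and different occurrences in one expression are independent. We write $f(k)=P(K=k)$ and $\bar F(k)=P(K\ge k)$. The relative entropy between Bernoulli laws is $\mathrm{kl}(\cdot\|\cdot)$.

## 3 Expected Error Analysis

We begin with the idea. A hypothesis can be selected only if it does at least as well as $h_0$ on the sample. Its joint behavior with $h_0$ is described by one number, the probability $u_j$ that $h_j$ is right given that $h_0$ is wrong. If $u_j=u$, then $h_j$ is wrong, given that $h_0$ is right, with probability
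$$v_j(u)=\frac{\Delta_j+pu}{1-p}.$$
The admissible values form the interval $U_j=\{u\in[0,1]:v_j(u)\le1\}$. Given $K=k$, the probability that $K_j\le K$ is
$$g_j(k,u)=P\big(\mathrm{Bin}(k,u)\ge \mathrm{Bin}(m-k,v_j(u))\big),\tag{1}$$
which is nondecreasing in $k$. Two values of $u$ are special. If $u=0$, then $K_j\ge K$ always. If $u=1-p_j$, then $h_j$ errs independently of $h_0$, and $g_j(k,u)=P(\mathrm{Bin}(m,p_j)\le k)$.

A plain union bound is wasteful on samples with large $K$, because many hypotheses beat $h_0$ there at once. We count these samples only once and apply the union bound to the others. For a real threshold $x$, let $w_x(k)=\min\{1,\max\{0,x-k\}\}$; for integer $x$ this is the indicator of $k<x$. For $t>0$ define
$$\Psi_m(t)=\min_{0\le x\le m+1}\Big\{\mathbf E[1-w_x(K)]+\sum_{j:\Delta_j\ge t}\ \max_{u\in U_j}\mathbf E\big[w_x(K)\,g_j(K,u)\big]\Big\},\tag{2}$$
and let
$$\Phi_m=\max_{t>0}\ t\,\Psi_m(t).\tag{3}$$
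Only values of $t$ that are gaps matter in (3). Since $K$ is binomial, both quantities depend only on the histogram and $m$.

### 3.1 Generalization Error in the Worst Case

**Theorem 1 (Expected Error under Arbitrary Dependence).** *There is an absolute constant $c>0$ such that the following holds for every histogram and every $m\ge1$.*

*(a) If $0<p\le1/2$ and $\varepsilon_m=\exp\!\big(-c\,mp/\ln^2(1/p)\big)$, then*
$$\tfrac1{200}\Phi_m-\varepsilon_m\ \le\ \underline R_m\ \le\ R_m\ \le\ \overline R_m\ \le\ 950\max\{\Phi_m,\varepsilon_m\}.$$

*(b) If $0<p\le1/2$, then also*
$$\tfrac\gamma9\,\Phi_m\ \le\ \underline R_m\ \le\ R_m\ \le\ \overline R_m\ \le\ \big(950+2\log_2(1/p)\big)\Phi_m .$$

*(c) With no condition on the histogram,*
$$(1-1/e)\,\Phi_m\ \le\ \overline R_m\ \le\ (3+\ln 2m)\,\Phi_m .$$

The proof is in Appendix A. The term $\varepsilon_m$ does not depend on $|H|$. It is exponentially small for fixed $p$, and it decays faster than every power of $m$ as long as $mp\ge\ln^4m$.

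Part (b) remains informative when $R_m$ itself is exponentially small. With two class labels, $\gamma$ is at least the Bayes error. If the model is closed under negation, as decision trees and decision lists are, then $p\le1/2$ and $\gamma=p$.

### 3.2 The Distribution of the Error

A *star problem* with parameters $u_j\in U_j$ is a problem in which the losses of $h_1,\dots,h_N$ on an example are independent given the loss of $h_0$. In a star problem, the $K_j$ are independent given $K$.

**Theorem 2 (Optimal Tail Bound).** *Fix a histogram, $m\ge1$ and $t>0$.*

*(a) In every problem, the probability that $K_j\le K$ for some $j$ with $\Delta_j\ge t$ is at most $\Psi_m(t)$. In particular, this bounds the probability that some ERM hypothesis has gap at least $t$.*

*(b) There is a star problem in which, with probability at least $(1-1/e)\Psi_m(t)$, some ERM hypothesis has gap at least $t$.*

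*(c) If $p\le1/2$, there is a star problem in which, with probability at least $\Psi_m(t)/200-e^{-mp/48}$, every ERM hypothesis has gap at least $t$.*

*(d) There is a problem in which the event in (c) has probability at least $\gamma\Psi_m(t)/9$.*

The proof is in Appendix B. The lower bound in Theorem 1(a) comes from part (c). Up to the losses stated there, star problems are therefore as bad as any problem with the same histogram.

### 3.3 Evaluating the Formula Efficiently

Hypotheses with equal error rates contribute equal terms to (2), so the model need not be enumerated.

**Theorem 3.** *If the histogram is given as a sorted list of $d$ error rates with multiplicities, then $\Phi_m$ and all values of $\Psi_m$ can be computed to within a factor of 4 in $O(dm^3)$ arithmetic operations.*

The proof is in Appendix C.

## 4 Examples

**The independent prediction can fail.** Fix $m$. Take $N_1$ hypotheses with error $1/4$ and $N_2$ with error $1/2$, and let $N_2\to\infty$ and $N_2/N_1\to0$. Under independence, about $N_1(3/4)^m$ hypotheses of the first kind and $N_22^{-m}$ of the second kind make no mistake. The predicted error therefore tends to $1/4$.

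Now let all hypotheses of the first kind err on the same examples, and keep the others independent. The histogram is unchanged, but the expected error tends to $\frac12-\frac14(3/4)^m$. So no exact formula in terms of the histogram is possible, and the independent prediction is not an upper bound.

**Shell bounds can be exponentially loose.** Choosing $x=m+1$ in (2) and applying Chernoff's method to each term gives the pairwise shell bound
$$\Psi_m(t)\le\sum_{j:\Delta_j\ge t}\big(1-(\sqrt{p_j}-\sqrt p)^2\big)^m.\tag{4}$$
Choosing $x=k+1$ gives
$$\Psi_m(t)\le\min_k\Big\{P(K>k)+\sum_{j:\Delta_j\ge t}P(K_j\le k)\Big\}.\tag{5}$$
This is the best that a union bound over separate deviations of the hypotheses can give.

Let $p=0.1$, and let the other $\lfloor e^{0.065m}\rfloor$ hypotheses have error $0.4$. At $t=0.3$, the right side of (4) is $e^{-(0.0403\ldots+o(1))m}$. The right side of (5) is $e^{-(0.0366\ldots+o(1))m}$, with the best threshold near $0.19m$.

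In (2), take instead $x=\lfloor m/5\rfloor+1$. The first term is at most $e^{-m\,\mathrm{kl}(0.2\|0.1)}\le e^{-0.044m}$. The indicator of $K_j\le K\le m/5$ is at most $(12/5)^{K-K_j}(36/25)^{m/5-K}$. The expectation of this quantity is largest when the two error sets are disjoint, and it then equals $(6/5)^{-3m/5}\le e^{-0.109m}$. Hence $\Psi_m(0.3)\le2e^{-0.044m}$. Both earlier bounds thus overestimate the worst-case failure probability, and the expected gap, by a factor exponential in $m$.

## 5 Why Do the Shells Not Add Up?

The usual way to pass from tails to expectations would give $\overline R_m\le\int_0^1\Psi_m(t)\,dt$. Theorem 1 replaces this integral by the maximum (3), which can be smaller by an arbitrarily large factor.

To see this, fix $n$, let $p=1/4$, and let $k_i$ be the largest $k$ with $\bar F(k)\ge2^{-i}$. For $i=1,\dots,n$, put $d_i=2^{i-n}/4$ and take $\lceil1/P(\mathrm{Bin}(m,p+d_i)\le k_i)\rceil$ hypotheses with gap $d_i$. Make those with gap $d_i$ independent, and give the others $u=0$. Then one of them is an ERM hypothesis with probability at least $(1-1/e)2^{-i}$. So any tail bound that is valid for all ERM learners and all problems with this histogram has integral at least $(1-1/e)\,n2^{-n}/8$.

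Now apply (5) at $t=d_i$ with $k=k_i-\lceil m^{1/4}\rceil$, and let $m\to\infty$. The first term tends to $2^{-i}$ by the central limit theorem. The sum tends to zero, since the binomial lower tails involved decay geometrically. Hence $\limsup\Phi_m\le2^{-n}/4$, and for large $m$ the integral exceeds $\Phi_m$ by a factor of at least $n/4$.

The reason is that poor hypotheses also compete with each other. Raise $K$ by exchanging one example at a time. Once a poor hypothesis has caught up with $h_0$, its lead tends to grow linearly. Hypotheses with much larger gaps catch up only later, and by then they must overcome this lead too. Appendix A makes this argument precise for arbitrary dependence.

When $p=0$ the mechanism is absent, and the logarithm in Theorem 1(c) is needed. For $1\le i\le n=\lfloor\log_2m\rfloor-1$, take enough independent hypotheses with error $2^i/m$ that the expected number without mistakes lies in $[2^{-i-1},2^{-i}]$. Then $\Phi_m\le2/m$ by (4). Level $i$ contains an ERM hypothesis with probability at least $2^{-i-2}$, so $\overline R_m\ge n/(8m)$.

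## 6 Discussion and Related Work

### 6.1 Known Approaches

The closest results are the shell bounds. Haussler et al. (1996) introduced the decomposition of the union bound by error level. Their method gives (4), and they study its tightness in the thermodynamic limit. Langford and McAllester (2004) gave a shell bound that can be computed from training errors, partly to put the algorithm of Scheffer and Joachims on a rigorous footing. They also showed asymptotic optimality for a prescribed entropy curve and training error. Combined with a tail bound for $h_0$, their method gives at best (5). Asymptotic tightness of this kind concerns the limiting error rate. As Section 4 shows, it leaves room for exponential factors in the expected gap.

Belcher et al. (2022) study the distribution of error rates through the annealed approximation and corrections to it. Localized complexity bounds (Koltchinskii, 2006) and the confidence sets of Painsky (2026) use the joint behavior of the hypotheses, which the histogram does not contain. Hanneke and Xu (2025) classify the asymptotic rates of agnostic ERM; all finite models fall in their exponential case. For the *largest deviation* of a family of binomials, bounds that are tight for every list of means are known (Blanchard & Voráček, 2024; Blanchard et al., 2024). That quantity does not determine the error of the selected hypothesis.

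### 6.2 Origins of the Method

Applying a union bound only outside an atypical event is a classical device in coding theory (Gallager, 1963). The constant $1-1/e$ comes from the standard comparison of dependent and independent maxima (see Chollete et al., 2023). Theorem 2 combines these ideas with a minimax argument, which shows that a threshold on $K$ alone is optimal up to this constant.

The competition described in Section 5 is related in spirit to the superconcentration of nearly extremal Gaussian fields (Chatterjee, 2014; Ding et al., 2015). Our proof uses a direct coupling instead of those results.

### 6.3 Limitations and Future Work

Like the theorem of Scheffer and Joachims, our results take the true histogram as input. We do not address its estimation. They describe the worst problem with that histogram, and a particular problem may be much easier. We have not optimized the constants, and at practical sample sizes the upper bound of Theorem 1(c) is the smallest of the three.

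If $p>1/2$, we determine $\overline R_m$ only up to a logarithmic factor. The same holds when $mp$ is very small. In that regime tie-breaking matters, and we do not claim that $\Phi_m$ is tight for the uniform rule.

### 6.4 Concluding Remarks

Without independence, the histogram cannot predict the expected error of an empirical error minimizer exactly. For noisy problems it still yields an explicit guarantee that is optimal up to a constant factor at every sample size. A single error level accounts for a constant fraction of this worst case.

## A Proof of Theorem 1

We use Theorem 2, whose proof does not depend on this appendix. We also use three standard facts (for the last two, see Boucheron et al., 2013).

- If $Y$ is a sum of independent Bernoulli variables, then $x\mapsto P(Y\ge x)$ is log-concave on the integers.
- (Chernoff) $P(K\ge mp+d)\le e^{-d^2/(3mp)}$ for $0\le d\le mp$.
- (Bernstein) A sum of independent centered variables, each bounded by 1 in absolute value and with total variance at most $V$, is at least $\mu>0$ with probability at most $e^{-\mu^2/(2V+2\mu/3)}$.

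The three lower bounds follow from Theorem 2(b)–(d) at a maximizing $t\le1$ in (3). For part (a), note that $e^{-mp/48}\le\varepsilon_m$ for the constant $c$ chosen below.

For the upper bound in (c), let $Z$ be the largest gap of an ERM hypothesis. Suppose that $0<\Delta_j<1/(2m)$. In a problem with $u_j=0$ we have $P(K_j=K)=(1-\Delta_j)^m\ge1/2$. Hence $\Psi_m(\Delta_j)\ge1/2$ and $\Delta_j\le2\Phi_m$. In every problem $P(Z\ge t)\le\Phi_m/t$, and so
$$\mathbf EZ\le2\Phi_m+\frac1{2m}P\Big(Z\ge\frac1{2m}\Big)+\int_{1/(2m)}^1P(Z\ge t)\,dt\le(3+\ln2m)\Phi_m .$$

It remains to prove the upper bounds in (a) and (b). Fix a problem with $0<p\le1/2$, and write $\sigma=\sqrt{mp}$.

### A.1 Decomposition into Shells

The *contribution* of an index set $J$ is the expected largest gap of an ERM hypothesis with index in $J$, where an empty maximum is zero. Contributions are subadditive in $J$.

Fix a positive number $\phi\ge\Phi_m$. For integers $i\ge4$ put
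$$k_i=\max\{k:\bar F(k)\ge2^{-i}\},\qquad t_i=2^{i+2}\phi,\qquad J_i=\{j:t_i\le\Delta_j<2t_i\}.$$
Gaps below $t_4$ contribute at most $64\phi$. By Theorem 2(a), each *shell* $J_i$ contributes at most $2t_i\Psi_m(t_i)\le2\phi$.

For every choice of parameters $u'_j\in U_j$,
$$\sum_{j\in J_i}g_j(k_i,u'_j)\le\tfrac12 .\tag{6}$$
Indeed, call the sum $\Lambda$. In a star problem with these parameters, some $j\in J_i$ has $K_j\le K$ with probability at least $2^{-i}(1-e^{-\Lambda})$, because $g_j$ is nondecreasing in $k$. By Theorem 2(a), this probability is at most $\phi/t_i=2^{-i}/4$. Thus $\Lambda\le\ln(4/3)$.

Define
$$\delta_i=\min\{1,t_i/p\},\qquad \ell_i=1+\max\{0,\log_2(t_i/p)\},\qquad A_i=\delta_i\sigma/\sqrt i .$$
Call a nonempty shell *regular* if $t_i\le1/16$ and $A_i\ge2^{16}\ell_i$.

**Lemma 1.** *The union of the regular shells contributes at most $800\phi$.*

We first deduce the theorem. A nonempty shell that is not regular is of one of three kinds.

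1. *Shells with $t_i>1/16$.* There are at most 4, since gaps are at most 1.

2. *Shells with $t_i\le p$ and $A_i<2^{16}$.* Take $j\in J_i$. By (6), $P(\mathrm{Bin}(m,p_j)>k_i)\ge1/2$, whereas $P(K>k_i)<2^{-i}$. The data processing inequality gives
$$m\,\mathrm{kl}(p_j\|p)\ge(i/2-1)\ln2\ge(i\ln2)/4 .$$
Also $m\,\mathrm{kl}(p_j\|p)\le m\Delta_j^2/(p(1-p))\le8iA_i^2$. Hence $A_i\ge1/8$. In the range $t_i\le p$, $A_i$ grows by a factor of at least $\sqrt2$ from each index to the next. So there are at most 38 such shells.

3. *Shells with $p<t_i\le1/16$ and $A_i<2^{16}\ell_i$.* There are at most $\log_2(1/p)$.

Apart from the third kind, the total contribution is at most $(64+2\cdot42+800)\phi\le950\phi$. Taking $\phi=\Phi_m$ proves (b); the case $\Phi_m=0$ is covered by (c).

For (a), take $c=2^{-32}(\ln2)^3$ and $\phi=\max\{\Phi_m,\varepsilon_m\}$. If $p<t_i\le1/16$, then
$$i\le\log_2(1/\varepsilon_m)=2^{-32}\sigma^2/\log_2^2(1/p).$$
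So $A_i=\sigma/\sqrt i\ge2^{16}\log_2(1/p)\ge2^{16}\ell_i$. The third kind does not occur, which proves (a).

The rest of this appendix proves Lemma 1.

### A.2 Binomial Estimates

Let $J_i$ be regular, so that $\sigma\ge2^{16}\sqrt i$. Put $b_i=\lceil mp+2\sigma\sqrt i\,\rceil$. Chernoff's bound gives $\bar F(b_i)\le e^{-4i/3}<2^{-i}$. Therefore
$$k_i<b_i\le mp+3\sigma\sqrt i,\qquad\text{and}\qquad mp+4\sigma\sqrt i\le\tfrac32mp .$$
For integers $0\le l\le mp+4\sigma\sqrt i$,
$$\frac{f(l+1)}{f(l)}=1-\frac{l+1-(m+1)p}{(l+1)(1-p)}\ge1-\frac{10\sqrt i}\sigma .$$
It follows that $f(k+n)\ge f(k)/2$ for $k\le k_i$ and $0\le n\le\sigma/(20\sqrt i)$. Summing over $n$ gives $f(k)/\bar F(k)\le40\sqrt i/\sigma$, and so
$$\frac{\bar F(k)}{\bar F(k+1)}\le e^{80\sqrt i/\sigma}\le2\qquad(0\le k\le k_i).\tag{7}$$

Call a member $j$ of a regular shell *tied to $h_0$* if $u_j<1/4$, and *free* otherwise. Here $u_j$ is the parameter of the fixed problem.

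**Lemma 2.** *The indices tied to $h_0$ together contribute at most $3\phi$.*

**Proof.** Let $j\in J_i$ be such an index. Write $q=p_j\le5/8$, $a=1-u_j$ and $v=v_j(u_j)$, so that $a-q\ge1/8$ and $pa+(1-p)v=q$. Put
$$\rho=\frac{q(1-p)}{p(1-q)},\qquad\eta=1-\frac1\rho,\qquad M=1-q\eta=\frac{1-q}{1-p},\qquad\xi=\frac{(a-q)\eta}M .$$
We have $\rho\le1+6t_i/p$, so $\ln\rho\le6\delta_i\ell_i$. We also have $\eta\ge\Delta_j/q\ge\delta_i/2$, so $\xi\ge\delta_i/16$. Finally,
$$1-a\eta=M(1-\xi)>0,\qquad 1-v\eta=M\Big(1+\frac{\xi p}{1-p}\Big).$$

Given $K=k$, the count $K_j$ is distributed as $\mathrm{Bin}(k,a)+\mathrm{Bin}(m-k,v)$. Take $k=b_i$, for which $(m-k)p/(1-p)\le k$. Markov's inequality for $\rho^{-K_j}$ gives
$$g_j(k,u_j)\le\rho^k(1-a\eta)^k(1-v\eta)^{m-k}\le\rho^kM^me^{k(\ln(1-\xi)+\xi)}\le\rho^kM^me^{-iA_i^2/512}.$$

We compare this with the independent case. We have $P(\mathrm{Bin}(m,q)=s)=f(s)\rho^sM^m$. By Chebyshev's inequality, $P(mp-2\sigma\le K\le k_i)\ge1-\frac14-2^{-i}\ge\frac12$. Hence $g_j(k_i,1-q)\ge\frac12\rho^{mp-2\sigma}M^m$. Since $b_i-mp+2\sigma\le4\sigma\sqrt i$,
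$$\frac{g_j(b_i,u_j)}{g_j(k_i,1-q)}\le2\exp\big(iA_i(24\ell_i-A_i/512)\big)\le2e^{-2i}.$$

By (6), the probability that $K_j\le K$ for some such $j\in J_i$ is at most $\bar F(b_i)+e^{-2i}\le2e^{-4i/3}$. The total contribution is at most $\sum_{i\ge4}4t_ie^{-4i/3}\le3\phi$. ∎

**Lemma 3.** *Let $a_i=A_i/32000$. For a free index $j\in J_i$ and $0\le k\le k_i$,*
$$g_j(k,u_j)\le g_j(k_i,u_j)\,\big(\bar F(k_i)/\bar F(k)\big)^{a_i}.$$

**Proof.** Write $u=u_j$ and $v=v_j(u)$. For $k<k_i$, let $Y=\mathrm{Bin}(k,u)-\mathrm{Bin}(m-k-1,v)$ and $T(x)=P(Y\ge x)$. Then
$$g_j(k,u)\le T(0),\qquad g_j(k+1,u)=(1-u)T(0)+uT(-1).\tag{8}$$
Let $\mu=-\mathbf EY$. We have
$$\mu=m\Delta_j-(k-mp)(u+v)-v\ge\delta_i\sigma^2-7\sigma\sqrt i\ge\delta_i\sigma^2/2,$$
and $\operatorname{Var}Y\le2ku+\mu\le3\sigma^2+\mu$. Put $\kappa=\mu^2/(6\sigma^2+3\mu)$. Then $\kappa\ge\delta_i\mu/15\ge iA_i^2/30\ge2$.

With $n=\lceil2\mu\rceil\le3\mu$, Bernstein's inequality gives $T(0)\le e^{-\kappa}$ and $T(-n)\ge1-e^{-\kappa}\ge e^{-\kappa/2}$. Up to a shift, $Y$ is a sum of independent Bernoulli variables, so $T$ is log-concave. Hence
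$$T(-1)\ge e^{\kappa/(2n)}T(0)\ge e^{\delta_i/90}T(0).$$
Since $u\ge1/4$, (8) yields $g_j(k+1,u)\ge e^{\delta_i/400}g_j(k,u)$. Iterate up to $k_i$ and compare with (7). ∎

### A.3 Coupling the Values of $K$

Let $J$ be the set of all free indices. To prove Lemma 1 it suffices to show that $J$ contributes at most $797\phi$. We may assume that $J$ is nonempty.

Draw $z_1,\dots,z_m$ from $D$ conditioned on $h_0$ being wrong, and $z'_1,\dots,z'_m$ from $D$ conditioned on $h_0$ being right, all independently. Up to order, the sample
$$S_k=(z_1,\dots,z_k,z'_{k+1},\dots,z'_m)$$
has the law of the original sample given $K=k$.

Define the *lead* $L_j(k)$ as $k$ minus the number of mistakes of $h_j$ on $S_k$. Then
$$L_j(k+1)-L_j(k)=\mathbf 1[h_j\text{ is right on }z_{k+1}]+\mathbf 1[h_j\text{ is wrong on }z'_{k+1}].\tag{9}$$
Let $\tau_j$ be the first $k$ with $L_j(k)\ge0$. It exists because $L_j(m)\ge0$, and $P(\tau_j\le k)=g_j(k,u_j)$. The hypothesis $h_j$ can be an ERM hypothesis on $S_k$ only if $k\ge\tau_j$. Call $j$ *early* if $\Delta_j\bar F(\tau_j)>32\phi$.

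The contribution of $J$ equals $\mathbf E\sum_kf(k)Z_k$, where $Z_k$ is the largest gap of an ERM hypothesis on $S_k$ with index in $J$. Let $i^*$ be the index of the last regular shell, and let $k^*=k_{i^*}$. We split the sum into three parts.

**Large values of $k$.** The terms with $k>k^*$ add up to at most $2t_{i^*}2^{-i^*}=8\phi$.

**Early indices.** The terms in which $Z_k$ is attained by an early index add up to at most $\sum_{j\text{ early}}\Delta_j\bar F(\tau_j)$.

For $j\in J\cap J_i$ put $W_j=2^{i-1}\bar F(\tau_j)$, so that $\Delta_j\bar F(\tau_j)\le16\phi W_j$. By (7), $\bar F(k_i)<2^{1-i}$. For $x\ge1$, the event $W_j\ge x$ is either empty or of the form $\tau_j\le k$, with $k<k_i$ and $\bar F(k)\ge x2^{1-i}$. Lemma 3 and (6) therefore give
$$\sum_{j\in J\cap J_i}P(W_j\ge x)\le\tfrac12x^{-a_i}.$$
Since $a_i\ge2$, integration gives $\sum_{j\in J\cap J_i}\mathbf E\big[W_j\mathbf 1[W_j>2]\big]\le2^{1-a_i}$. Early indices have $W_j>2$, so their expected total is at most $32\phi\sum_i2^{-a_i}$, summed over the regular shells.

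The $n$-th regular shell with $t_i\le p$ has $a_i\ge2\cdot2^{(n-1)/2}\ge n$. The $n$-th regular shell with $t_i>p$ has $a_i\ge2\ell_i\ge n$. Thus $\sum_i2^{-a_i}\le2$, and this part is at most $64\phi$.

**The remaining terms.** Let $\tau=\min_{j\in J}\tau_j$, and let $j_0$ be the first index attaining it. Then $\tau$ is a stopping time for the filtration $\mathcal F_k$ generated by $z'_1,\dots,z'_m$ and $z_1,\dots,z_k$, and $j_0$ is $\mathcal F_\tau$-measurable. For $k\ge\tau$, let $N_k$ count the examples among $z_{\tau+1},\dots,z_k$ on which $h_{j_0}$ is right. Given $\mathcal F_\tau$, it has the law of $\mathrm{Bin}(k-\tau,u_{j_0})$.

Suppose that $j\in J$ is not early and $h_j$ is an ERM hypothesis on $S_k$. Then $k\ge\tau$ and $L_j(k)\ge L_{j_0}(k)\ge N_k$. By (9), a lead changes by at most 2 per step, so $\tau_j\le k-\lfloor N_k/2\rfloor$. Consequently
$$\Delta_j\le\frac{32\phi}{\bar F(k-\lfloor N_k/2\rfloor)} .\tag{10}$$

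Condition on $\mathcal F_\tau$ and let $\tau<k\le k^*$. Put $n=k-\tau$ and $r=(\bar F(k)/\bar F(\tau))^{1/n}$. By (7), $r\in[1/2,1]$. Log-concavity gives $\bar F(k-d)\ge\bar F(k)r^{-d}$ for $0\le d\le n$. Moreover, $u_{j_0}\ge1/4$ and $1-\sqrt r\ge\frac14\ln(1/r)$, so
$$\mathbf E\big[r^{\lfloor N_k/2\rfloor}\mid\mathcal F_\tau\big]\le\sqrt2\,\big(1-u_{j_0}(1-\sqrt r)\big)^n\le\sqrt2\,r^{n/16}.$$
The conditional expectation of the right side of (10) is therefore at most
$$32\sqrt2\,\phi\,\bar F(k)^{-15/16}\bar F(\tau)^{-1/16}.$$
This also holds for $k=\tau$. Finally,
$$\sum_{k=\tau}^mf(k)\bar F(k)^{-15/16}\le\int_0^{\bar F(\tau)}s^{-15/16}\,ds=16\,\bar F(\tau)^{1/16}.$$
So the remaining terms contribute at most $512\sqrt2\,\phi\le725\phi$.

The three parts add up to at most $797\phi$. This proves Lemma 1 and Theorem 1. ∎

## B Proof of Theorem 2

Let $J=\{j:\Delta_j\ge t\}$. If $J$ is empty, then $\Psi_m(t)=0$ and there is nothing to prove.

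**(a)** For every $x$,
$$\mathbf 1[\exists j\in J:K_j\le K]\le1-w_x(K)+\sum_{j\in J}w_x(K)\mathbf 1[K_j\le K].$$
Take expectations, use (1), and minimize over $x$.

In the constructions below, each hypothesis outside $J$ gets $u_j=0$, so it never beats $h_0$. If some $j\in J$ has $K_j\le K$, then some ERM hypothesis has its index in $J$. If the inequality is strict, then all of them do.

**(b)** Let $\mathcal G_j\subset\mathbb R^{m+1}$ be the convex hull of the sequences $g_j(\cdot,u)$, $u\in U_j$. It is compact and consists of nondecreasing sequences with values in $[0,1]$. For $G\in\prod_{j\in J}\mathcal G_j$, put $\Lambda_G=\sum_jG_j$ and
$$\Gamma(x,G)=1+\sum_kf(k)\,w_x(k)\,(\Lambda_G(k)-1).$$
Then $\Psi_m(t)=\min_x\max_G\Gamma(x,G)$.

The function $\Gamma$ is continuous, and affine in $G$. Its slope in $x$ on $(k,k+1)$ is $f(k)(\Lambda_G(k)-1)$, which is first nonpositive and then nonnegative. So $\Gamma$ is quasiconvex in $x$, with minimum $\mathbf E\min\{1,\Lambda_G(K)\}$.

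Sion's (1958) theorem says that minimum and maximum commute for a continuous function on a product of compact convex sets that is quasiconvex in the minimized variable and quasiconcave in the maximized one. Hence some $G$ satisfies $\mathbf E\min\{1,\Lambda_G(K)\}=\Psi_m(t)$. For this $G$,
$$\mathbf E\Big[1-\prod_{j\in J}(1-G_j(K))\Big]\ge\mathbf E\big[1-e^{-\Lambda_G(K)}\big]\ge(1-1/e)\Psi_m(t).$$
The left side is affine in each $G_j$. We can therefore replace the $G_j$, one at a time, by sequences $g_j(\cdot,u_j)$ without decreasing it. With $\pi(k)=1-\prod_{j\in J}(1-g_j(k,u_j))$ we obtain
$$\mathbf E\pi(K)\ge(1-1/e)\Psi_m(t).\tag{11}$$
In the star problem with these parameters, $\mathbf E\pi(K)$ is the probability that $K_j\le K$ for some $j\in J$.

**(c)** Since $\Psi_m\le1$, we may assume $mp\ge12$. We use two published facts.

- Each of the events $\mathrm{Bin}(m,q)\ge\lfloor mq\rfloor$ and $\mathrm{Bin}(m,q)\le\lceil mq\rceil$ has probability at least $1/2$ (Kaas & Buhrman, 1980).
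- If $Y$ is a sum of $m$ independent Bernoulli variables with $\mathbf EY=m\bar q$, then $P(Y\le s)\le P(\mathrm{Bin}(m,\bar q)\le s)$ for integers $0\le s\le m\bar q-1$ (Hoeffding, 1956).

Take the $u_j$ from (b), and consider the star problem with $u'_j=\max\{u_j,1-p_j\}$ for $j\in J$. Let $g'_j(k)$ be the probability in this problem that $K_j<K$ given $K=k$. We claim that
$$g'_j(k+3)\ge\tfrac12g_j(k,u_j)\qquad(\lfloor mp\rfloor\le k\le m-3).\tag{12}$$

If $u_j\ge1-p_j$, then $1-u_j\le v_j(u_j)$. The conditional law of $K_j$ is then stochastically nonincreasing in $k$, which gives (12).

Otherwise $g'_j(k+3)=P(\mathrm{Bin}(m,p_j)\le k+2)$. This is at least $1/2$ if $k+2\ge mp_j$, so suppose that $k+2<mp_j$. Under the parameter $u_j$ and given $K=k+1$, the mean of $K_j$ is
$$mp_j+(k+1-mp)\big(1-u_j-v_j(u_j)\big)\ge mp_j .$$
Hoeffding's comparison gives $g_j(k,u_j)\le g_j(k+1,u_j)\le P(\mathrm{Bin}(m,p_j)\le k+1)$. This proves (12).

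Let $\pi'(k)=1-\prod_{j\in J}(1-g'_j(k))$. Halving the probabilities of independent events reduces the probability of their union by at most half. So (12) gives $\pi'(k+3)\ge\pi(k)/2$ in the same range.

For $l+1\le3mp/2$ we have $f(l+1)/f(l)\ge1/3$. Hence $f(k+3)\ge f(k)/27$ for $k\le5mp/4$. Since $\pi$ is nondecreasing, the values $K\ge\lfloor mp\rfloor$ account for at least half of $\mathbf E\pi(K)$. Using (11) and Chernoff's bound,
$$\mathbf E\pi'(K)\ge\tfrac1{54}\Big(\tfrac12\mathbf E\pi(K)-P(K>5mp/4)\Big)\ge\frac{\Psi_m(t)}{200}-e^{-mp/48}.$$

**(d)** Let $Q$ be the joint law of the losses of $h_0$ and the $h_j$, $j\in J$, constructed in (b). Suppose that $K_j\le K$ on a sample of size $m$. Deleting one example can destroy this only if $K_j=K$ and the example is one on which $h_0$ is wrong and $h_j$ is right. In that case there are equally many examples of the opposite type, so at most half of the deletions destroy it. Thus, on $m-1$ examples from $Q$, some $j\in J$ has $K_j\le K$ with probability at least $\frac12\mathbf E\pi(K)$.

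Define a law $Q'$ with the same marginals as follows. Draw $\zeta$ uniformly from $[0,1]$. Let $h_0$ err when $\zeta\le p$, and let $h_j$, $j\in J$, err when $\zeta>1-p_j$. With probability at least $\gamma$, $h_0$ is wrong and all these $h_j$ are right.

Use the mixture $(1-1/m)Q+Q'/m$. With probability at least $1/e$, exactly one example is drawn from $Q'$. Hence some $j\in J$ has $K_j<K$ with probability at least
$$\frac\gamma{2e}\,\mathbf E\pi(K)\ge\frac\gamma9\Psi_m(t).\qquad∎$$

## C Proof of Theorem 3

Round $x$ in (2) to a nearest integer. Each of $w_x(k)$ and $1-w_x(k)$ at most doubles. So restricting $x$ to integers increases the minimum by a factor of at most 2.

For fixed $x$, the function maximized in (2) is a nonnegative polynomial in $u$ of degree at most $m$. Parametrize $U_j$ affinely by $\cos\theta$, $\theta\in[0,\pi]$. By Bernstein's inequality for trigonometric polynomials, the derivative in $\theta$ is at most $m$ times the maximum in absolute value. The $4m+1$ points $\theta=l\pi/(4m)$ therefore attain at least $1-\pi/8>1/2$ of the maximum.

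For one error rate and one value of $u$, all the numbers $g_j(k,u)$ and the partial sums of $f(k)g_j(k,u)$ can be computed in $O(m^2)$ operations. There are $d$ error rates and $O(m)$ values of $u$ for each. Cumulative sums over the sorted error rates then give the approximations to (2) at all gaps, and to (3), in $O(dm)$ further operations. ∎
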